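\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\Ev}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\avg}{avg}

\title{Bandit Convex Optimization with Sparse Memory:\\ The Horizon-Free Regret Exponent\\ against Adaptive Adversaries Is $3/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An agent runs a trajectory of $T$ decisions in $\R^d$ in each of $N$ episodes. Every stage cost is bounded, Lipschitz and convex, and depends on at most $h$ decisions at known lags. An adaptive adversary chooses the costs, and the agent sees only the stage costs that it incurs. We determine the best dependence on $N$ of a horizon-free regret bound, meaning one of the form $T\cdot\mathrm{poly}(d,h,\log TN)\cdot N^{\alpha}$. Although $\sqrt N$ regret is attainable for every fixed horizon, the answer is $\alpha=3/5$. The upper bound is information-theoretic and holds for every pattern of lags, including consecutive ones. The lower bound uses $d=1$, $h=O(\log^4N)$, $T=N^{O(1)}$ and non-consecutive lags. If the same number of values comes from a simulator that can be queried separately for each stage, the exponent is $1/2$. As a consequence, for consecutive memory and nonsmooth costs, $p$ noisy rollouts per step over a prediction window $W\ge2h$ give dynamic regret $\tilde O(T/\sqrt{pW}+T/W)$.
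\end{abstract}

\section{Introduction}
In online convex optimization (OCO) with bandit feedback, an agent repeatedly commits to a decision and learns only the convex cost charged for it. Random smoothing gives regret of order $N^{3/4}$ after $N$ rounds \cite{fkm}. The optimal order is $\sqrt N$ \cite{be,ble}, and it is now known to be attainable with a factor $(\text{dimension})^{3/2}$, up to logarithms \cite{bjlr}.

In planning and control, the object being optimized is a trajectory of $T$ decisions, and each stage cost has memory: it depends on $h$ of these decisions \cite{ahm,lqn}. The dimension $dT$ is then too large for general bounds to be useful. Wang et al.\ \cite{source} study such costs when predictions consist only of simulated values. Their central idea is that a rollout reports every stage cost separately, so that a zeroth-order method need not slow down as $T$ grows. They consider smooth, strongly convex costs, and list nonsmooth costs and other smoothing distributions as future work.

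This paper asks how far that idea reaches. Does observing the stage costs make a long trajectory as easy to learn as a single stage? For consecutive memory, applying the estimator of \cite{fkm} stage by stage gives regret $\tilde O(TN^{3/4})$. Ignoring the stages gives $\tilde O(T^{5/2}\sqrt N)$ by \cite{bjlr}. The natural guess is $\tilde O(T\sqrt N)$. For general sparse memory and adaptive adversaries, that guess is false. All the results below concern bounded Lipschitz convex costs on a bounded convex body.

$\bullet$ {\bf An $N^{3/5}$ Upper Bound.} For every pattern of lags, some policy has regret $\tilde O(TN^{3/5})$ against adaptive adversaries (Theorem~\ref{thm:up}). The proof uses a new Gaussian smoothing that is correlated across the whole horizon. We do not claim computational efficiency.

$\bullet$ {\bf A Matching Lower Bound.} There are patterns of lags with $h=O(\log^4N)$ and $T=N^{O(1)}$ on which an adaptive adversary forces regret $TN^{3/5}/\mathrm{polylog}(N)$ (Theorem~\ref{thm:low}). Thus the $\sqrt N$ theorem of bandit convex optimization does not add up over coupled components, even if each is observed separately. The lags in this construction are not consecutive.

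$\bullet$ {\bf The Value of Limited Predictions.} If each stage is instead observed once per episode at a point of the agent's choice, the regret is $\tilde O(T\sqrt N)$ (Theorem~\ref{thm:sim}). This yields a horizon-free guarantee for the problem of \cite{source} with nonsmooth costs and bounded i.i.d.\ simulator noise (Corollary~\ref{cor}).

{\bf More Related Work.} Componentwise feedback has been studied for linear costs \cite{abl,cmm}, and Dong et al.\ \cite{dong} exploit sparse convex components given subgradients. Our upper bounds follow the Bayesian route of \cite{rvr,bdkp,be}. The treatment of curvature is modeled on the kernel and Gaussian surrogates of \cite{ble,lg}. Decomposing a distribution by Gaussian observations is the idea of stochastic localization \cite{eldan,eam}. Our lower bound has two relatives: hidden directions defeat Thompson sampling in \cite{bls}, and hidden tubes raise the dimension dependence in \cite{rh}. It also uses couplings with constant sum, known as joint mixes \cite{ww}.

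{\bf Notation and terminology.} Let $[T]=\{1,\dots,T\}$. We write $\norm\cdot$ for Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, $\mathrm I(\cdot\,;\cdot)$ for mutual information, and $\avg$ for a uniform average. The letters $c,C$ denote positive absolute constants. With $D$ as in Assumption~\ref{ass}, put $k=dh$ and $\Lambda=2kD\ln(3kDTN)$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le\Lambda^Cb$.

\section{Problem Formulation}
A trajectory is a point $x=(x_1,\dots,x_T)\in\X^T$, where $\X\subset\R^d$. Stage $t$ has a known memory set $S_t\subseteq[t]$ with $1\le|S_t|\le h$, and we write $x_{[t]}=(x_s)_{s\in S_t}$. \emph{Consecutive memory} is the case $S_t=\{t-h+1,\dots,t\}\cap[T]$. Episode $n\in[N]$ proceeds as follows.
\begin{itemize}
\item A possibly randomized adversary, knowing $x^1,\dots,x^{n-1}$, picks costs $f^n_t:\X^{S_t}\to\R$.
\item The agent picks $x^n\in\X^T$ and pays $C^n(x^n)$, where $C^n(x)=\sum_tf^n_t(x_{[t]})$.
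\item The agent observes the $T$ numbers $f_t^n(x^n_{[t]})$.
\end{itemize}

\begin{assumption}\label{ass}
The set $\X$ is compact and convex, contains the unit ball, and lies in the centered ball of radius $D$. Every $f_t^n$ is convex and $1$-Lipschitz, with values in $[-1,1]$.
\end{assumption}

The minimax regret is
\[
R_N^\star=\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \sup_{y\in\X^T}\ \E\sum_{n=1}^N\big(C^n(x^n)-C^n(y)\big).
\]
The comparator $y$ may vary arbitrarily along the horizon. Bounded i.i.d.\ observation noise is covered after rescaling, because the adversary may add a random constant to each cost.

Under \emph{simulator feedback}, the agent still pays for $x^n$. In place of the incurred values, it observes $f_t^n(z^n_t)$ at points $z_t^n\in\X^{S_t}$ of its choice. We call the resulting minimax regret $R_N^{\rm sim}$.

\section{Algorithm Design}\label{sec:alg}
Fix absolute constants $c_0\ll c_1\ll c_2\ll c_3$, each large enough in terms of the preceding ones. We may assume $N\ge\Lambda^{c_3}$, since otherwise the trivial bound $2TN$ is $\tilde O(TN^{3/5})$. Set
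\[
r=N^{-1/10},\quad\sigma=N^{-1/5},\quad R=\Lambda^{c_0},\quad\rho=\Lambda^{c_1}\sigma,\quad\xi=\Lambda^{c_2}\sigma^2,\quad\tau=(kDTN)^{-c_0}.
\]
A quantity is \emph{negligible} if it is at most $(kDTN)^{-C}$, where $C$ can be made as large as needed by increasing $c_0$.

{\bf Reduction to a Bayesian Problem.} Restrict each $y_s$ to a $(1/N)$-net of $(1-\xi)\X$ with at most $(3DN)^d$ points. This changes the regret by $\tilde O(TN\sigma^2)$ and bounds the entropy of each $y_{[t]}$ by $\tilde O(1)$. Let the agent play in a finite $\tau$-net of $\X$ and round its observations to a finite $\tau$-net of $[-1,1]$. It then has finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on pairs (adversary, $y$).

We describe one episode. All probabilities are conditional on the past. Let $P$ be the posterior law of $y$, with mean $\mu$. Put $J=\lceil\log_2(TN^2)\rceil+2$ and $\iota_j=2^{j-J+1}$ for $j\in[J]$, so that $\iota_1\le1/(TN^2)$ and $\iota_J=2$.

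\begin{definition}\label{def}
Given positive definite matrices $M_{j,t}$, define virtual observations
\[
U_{j,t}=M_{j,t}^{1/2}y_{[t]}+G_{j,t},\qquad \U_j=(U_{i,t})_{i\le j,\,t\in[T]},
\]
where the $G_{j,t}$ are standard Gaussian and independent of everything else. Let
\[
\Psi(P)=\min_{M}\sum_{j=1}^J\Big[\frac{2\,\mathrm I(y;\U_j)}{\iota_j}+\sum_{t=1}^T\Big(\frac{\sigma^4\tr M_{j,t}}{\iota_j}-\ln\det M_{j,t}\Big)\Big].
\]
For a minimizer $M$, put $m_j=\E[y\mid\U_j]$, $\ \psi_j=\big(M_{j,t}^{1/2}(y-m_j)_{[t]}\big)_{t\in[T]}$ and $B_j=\E[y\psi_j^\top]$.
\end{definition}

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm 1: One episode, for a given prior}
\begin{enumerate}
\item Compute $\mu$, $\Cov(y)$ and $B_1,\dots,B_{J-1}$ from $P$.
\item Draw independent standard Gaussian vectors $Z=(Z_0,\dots,Z_{J-1})$ and set
\[X=\mu+r\sum_{j=1}^{J-1}B_jZ_j+\sigma\big(\Cov(y)+\rho^2I\big)^{1/2}Z_0.\]
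\item Play the net point nearest to each $X_s$. Let $Y_t$ be the rounded cost of stage $t$.
\item Replace $P$ by the posterior $P'$ given $O=(Z,Y_1,\dots,Y_T)$.
\end{enumerate}
\end{minipage}}\end{center}

{\bf Two-Scale Gaussian Smoothing.} The agent never sees the virtual observations. They only shape the perturbation. The term with amplitude $\sigma$ follows the posterior covariance. It must be small, since the covariance can be dominated by rare events. The matrices $B_j$ are correlations of $y$ with sub-Gaussian vectors. They are insensitive to rare events and can be used with the larger amplitude $r$.

{\bf Feasibility.} Let $\Sigma_t=\Cov(X_{[t]})$ and $\zeta_t=\Sigma_t^{-1/2}(X-\mu)_{[t]}$. Let $\Ev$ be the event that $X\in\X^T$, that $\norm{\zeta_t}\le R$ for all $t$, and that $\norm{Z_j}\le R\sqrt{kT}$ for all $j$. On $\Ev$ the agent plays $X$ up to rounding.

\section{Regret Analysis}
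Write $V_{j,t}=\E\Cov(y_{[t]}\mid\U_j)$ and $\tilde V_{j,t}=V_{j,t}+\sigma^4I$. The following properties are proved in Appendix~\ref{app:pre}.

\begin{lemma}\label{lem:design}
The minimum in Definition~\ref{def} is attained, and:

(a) $\E\psi_j=0$, $\Cov(\psi_j)\preceq I$, and $\E e^{\ip{a,\psi_j}}\le e^{2\norm a^2}$ for all $a$;

(b) $\tilde V_{j,t}\preceq\iota_jM_{j,t}^{-1}\preceq2\tilde V_{j,t}$ and $V_{J,t}\preceq\sigma^4I$;

(c) $|\Psi(P)|\lesssim T$ and $\mathrm I(y;\U_1)\lesssim N^{-2}$;

(d) $\Pr(\Ev^c)$ is negligible.
\end{lemma}

{\bf Upper Bound.} The proofs of the remaining results of this section are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, $R_N^\star\le\Lambda^C\,TN^{3/5}$ for all $d,h,T,N$ and all memory sets.
\end{theorem}

The exponent balances three contributions per stage. Learning slopes costs $\sqrt N/r$. Learning the curvature between directions explored at the two amplitudes costs $r\sqrt N/\sigma$. Smoothing that cannot be charged to the comparator costs $N\sigma^2$. Each equals $N^{3/5}$.

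{\bf Lower Bound.} No policy can improve on this balance.

\begin{theorem}\label{thm:low}
For every sufficiently large $N$ there are a horizon $T\le N^C$ and (non-consecutive) memory sets with $h\le C\ln^4N$ such that, for $\X=[-1,1]$ and under Assumption~\ref{ass},
\[R_N^\star\ge c\,TN^{3/5}/\ln^{10}N.\]
\end{theorem}

Here $\Lambda$ is polylogarithmic in $N$, so the exponent in Theorem~\ref{thm:up} is optimal. The construction hides a key. Some stages charge an agent who lacks the key a quadratic price for moving certain decisions, and charge the comparator nothing. In other stages, the comparator uses those decisions to cancel a small random fluctuation of the cost. The adversary uses its adaptivity to keep the feedback from the latter stages exactly independent of the key.

{\bf Regret with Limited Predictions.} The obstruction disappears when stages can be probed separately and free of charge.

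\begin{theorem}\label{thm:sim}
Under Assumption~\ref{ass}, $R_N^{\rm sim}\le\Lambda^C\,T\sqrt N$ for all memory sets.
\end{theorem}

This is a short consequence of the exploratory distributions of \cite{be} and convex duality. The order $T\sqrt N$ is already necessary for uncoupled linear costs.

\begin{corollary}\label{cor}
Consider consecutive memory, fixed costs $f_1,\dots,f_T$ satisfying Assumption~\ref{ass}, and $W\ge2h$. At each step $t=2-W,\dots,T$, let the agent simulate $p\ge1$ trajectories on stages $t,\dots,t+W-1$ before choosing $x_t$. Each simulated stage cost carries i.i.d.\ additive noise in $[-1,1]$. Then some online algorithm satisfies, with $N=pW$ in $\Lambda$,
\[
\E\sum_tf_t(x_{[t]})-\min_{y\in\X^T}\sum_tf_t(y_{[t]})\le\Lambda^C\,T\Big(\frac1{\sqrt{pW}}+\frac1W\Big).
\]
\end{corollary}

\section{Conclusion}
For convex costs with sparse memory and adaptive adversaries, the horizon-free regret exponent is $3/5$, and simulator feedback lowers it to $1/2$. For consecutive memory, or for oblivious adversaries, our results only place the exponent without a simulator in $[1/2,3/5]$. Determining it in those cases, and attaining Theorem~\ref{thm:up} in polynomial time, remain open.

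\appendix
\section{Proofs of Preliminary Results}\label{app:pre}
\subsection{Proof of Lemma~\ref{lem:design}}
The information terms are bounded and continuous in $M$, and the other terms are coercive on the positive definite cone. Hence a minimizer exists.

{\it Part (a).} With $G_j=(G_{j,t})_t$, we have $\psi_j=\E[G_j\mid\U_j]-G_j$. This gives the mean and covariance. Cauchy--Schwarz and Jensen's inequality give the exponential bound.

{\it Part (b).} By Lemma~\ref{lem:info}(a), stationarity in $M_{j,t}$ reads
\[M_{j,t}^{-1}=\sigma^4I/\iota_j+\textstyle\sum_{i\ge j}V_{i,t}/\iota_i.\]
The first claim follows because $V_{i,t}$ decreases in $i$ while $\iota_i$ doubles. By (a), $V_{J,t}\preceq M_{J,t}^{-1}=(V_{J,t}+\sigma^4I)/2$, which gives the second.

{\it Part (c).} The choice $M_{j,t}=\iota_1I/(JhD^2)$ gives $\mathrm I(y;\U_j)\le\frac12\sum_{i,t}\tr(M_{i,t}\Cov y_{[t]})\le\iota_1T/2$. Hence $\Psi\lesssim T$. For every $M_{j,t}$ we have $\sigma^4\tr M_{j,t}/\iota_j-\ln\det M_{j,t}\ge-k\ln(2/\sigma^4)$. Therefore $-\Psi\lesssim T$ and, at the minimizer, $\mathrm I(y;\U_1)\lesssim\iota_1T\le N^{-2}$.

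{\it Part (d).} By Gaussian tails and a union bound, it suffices to show that each ellipsoid $\{\mu_s+\Cov(X_s)^{1/2}z:\norm z\le R\}$ lies in $\X$. Take $a$ with $\max_{x\in\X}\ip{a,x}=1$, so that $\norm a\le1$. The slack $\ell=1-\ip{a,y_s}$ lies in $[\xi,2D]$. If $b=\E\ell$, then $\mathrm{Var}\,\ell\le2Db$. For a unit vector $e$, truncating $\ip{e,\psi_j}$ at $R$ and using (a) gives $|\E[\ell\ip{e,\psi_j}]|\le2Rb$. So $\ip{a,X_s}$ has mean $1-b$ and standard deviation at most
\[2rR\sqrt J\,b+\sigma\sqrt{2Db}+\sigma\rho\le b/R,\]
by $b\ge\xi$ and the choice of $c_2,c_3$. \hfill$\blacksquare$

\section{Proofs of Main Results}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:up}}
Fix an episode and drop its index. By extension and mollification, regard each $f_t$ as a smooth convex $1$-Lipschitz function on the whole space, with error at most $\tau$ on $\X^{S_t}$. On $\Ev$, the difference $Y_t-f_t(X_{[t]})$ is negligible. The quantities multiplying $f_t(X_{[t]})$ below have moments polynomial in $kDTN$. By Lemma~\ref{lem:design}(d), replacing $f_t(X_{[t]})$ by $1_\Ev Y_t$ therefore changes their expectations negligibly. Note that $Z$ is independent of $(y,f)$.

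Let $\mathcal B_t=f_t(y_{[t]})-f_t(X_{[t]})-\ip{\nabla f_t(X_{[t]}),(y-X)_{[t]}}\ge0$. Up to a negligible error, the regret of the episode is $\mathcal L+\sum_t\mathcal C_t$, where
\[
\mathcal L=-\E\sum_t\ip{\nabla f_t(X_{[t]}),(y-\mu)_{[t]}},\qquad
\mathcal C_t=\E\big[\ip{\nabla f_t(X_{[t]}),(X-\mu)_{[t]}}-\mathcal B_t\big].
\]
Put $\Phi_t(P)=\ln\det(\Cov y_{[t]}+\rho^2I)$. It is concave in $P$, and $|\Phi_t|\lesssim1$. Appendix~\ref{app:up} proves
\begin{align}
\mathcal L&\lesssim\frac{\sqrt N}r\big(\Psi(P)-\E\Psi(P')\big)+\frac T{r\sqrt N}+T\sigma^2,\label{eq:lin}\\
\mathcal C_t&\lesssim\frac r\sigma\sqrt{\mathrm I(y_{[t]};O)}+\sqrt N\big(\Phi_t(P)-\E\Phi_t(P')\big)+\sigma^2.\label{eq:curv}
\end{align}
Sum over episodes and take expectations. The potentials telescope. For each $t$, the information terms add up to at most the entropy of $y_{[t]}$, so their square roots add up to $\tilde O(\sqrt N)$. The Bayesian regret is thus
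\[\lesssim T\big(\sqrt N/r+r\sqrt N/\sigma+\sqrt N+N\sigma^2\big)\le4TN^{3/5}.\]
The reduction in Section~\ref{sec:alg} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:low}}
The notation here and in Appendix~\ref{app:low} is independent of Section~\ref{sec:alg}. For large $N$, set
\[
m=\lfloor N^{1/10}\rfloor,\quad L=\lceil4\log_2m\rceil,\quad b=\lceil\log_2L\rceil,\quad U=\Big\lceil\frac L{b-1}\Big\rceil,\quad g=L^4,\quad K^2=128L2^b.
\]
We construct a random pair (adversary, $y$) against which every policy has large expected regret. We first describe the total cost as a weighted sum of terms.

{\it Step 1: The key.} The key consists of independent uniform $\pi^{u,l}\in\F_2^b$, for $0\le u<U$ and $l\in[g]$. Let $F_u=\F_2^{L+ub}$. A node $\nu=(l_0,\dots,l_{u-1})\in[g]^u$ of depth $u\le U$ has the label $\beta_\nu=(0,\pi^{0,l_0},\dots,\pi^{u-1,l_{u-1}})\in F_u$. It has decisions $x_\nu(v)\in[-1,1]$ for $v\in F_u$, with two conventions: $x_\nu(0)$ is the constant $1$, and $x_{\nu l}(v,0)$ is the same decision as $x_\nu(v)$. The comparator takes $y_\nu(v)=(-1)^{v\cdot\beta_\nu}$.

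Give $F_u$ a field structure and fix linearly independent $e_1,\dots,e_L\in F_u$. For $\gamma\in F_u$ and $w\in\F_2^\ell$, put $\gamma[w]=\gamma\sum_iw_ie_i$. If $w\ne0$ and $\gamma$ is uniform, then $\gamma[w]$ is uniform. For $0\le\ell<L$ and $s\in\F_2^\ell$, define
\[a_{\nu,\gamma,\ell}(s)=2^{-\ell}\sum_{w\in\F_2^\ell}(-1)^{s\cdot w}x_\nu(\gamma[w]).\]
At $y$, this is the indicator that $s_i=(\gamma e_i)\cdot\beta_\nu$ for all $i\le\ell$.

{\it Step 2: Tests.} For depth $u<U$, nonzero $z\in\F_2^b$ and $v\in F_u$, put
\[
\chi(v)=g^{-1/2}\big(x_{\nu l}(v,z)\big)_{l\in[g]},\qquad q=2^{-\ell}\sum_{w\in\F_2^\ell}(-1)^{s\cdot w}\chi(v+\gamma[w]),\qquad a=a_{\nu,\gamma,\ell}(s).
\]
At $y$ we have $q=\pm a\theta$, where $\theta=g^{-1/2}((-1)^{z\cdot\pi^{u,l}})_l$ is a uniformly random normalized sign vector. The \emph{test} and its key-free version are the convex functions
\[
\mathsf P=\Big(\max_{\norm e\le1,\ |\ip{e,\theta}|\le1/K}\ip{e,q}-\frac aK\Big)_+,\qquad \mathsf P^\circ=\Big(\norm q-\frac aK\Big)_+.
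\]
The test vanishes at $y$, and $\mathsf P=\mathsf P^\circ$ whenever $|\ip{q,\theta}|\le\norm q/K$. Define
\[\mathcal Z(x)=\sum_{u<U}\mathcal Z_u(x),\qquad\mathcal Z_u(x)=\sum_{\ell<L}\ \avg_{\nu,z,\gamma,s,v}\mathsf P^\circ.\]

As written, a test depends on too many decisions. We compute each of its $g+1$ signed averages by a private binary tree. Every internal vertex gets a new decision $x'$ and a \emph{tie} term $|x'-(\pm x''\pm x''')/2|$, where $x'',x'''$ are its children. The comparator makes all ties vanish. The error at a root is at most the sum, over the levels of its tree, of the mean tie at that level.

Evaluate each test at its roots, add these $g+1$ sums, and weight the result as in $\mathcal Z$. With $\mathsf P^\circ$ in place of $\mathsf P$, the total is at least $\mathcal Z(x)$, because $\mathsf P^\circ$ is $1$-Lipschitz in each root. Each term now involves at most $g+1$ decisions, and the weights add up to $O(L^7)$.

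{\it Step 3: Valleys.} There is one \emph{valley} term for each node $\nu$ of depth $U$ and each $\gamma\in F_U$. The valleys have equal weights adding up to one. For $e\in\F_2^4$, let $w_e(x)=a_{\nu,\gamma,4}(e)$, and put $\omega(x)=\sum_e|w_e(x)-1/16|$. At $y$, the vector $(w_e)$ is the indicator of a symbol $e^\star$ determined by the key. Let
\[\lambda=\tfrac23\,\mathrm{Unif}\{0,\dots,m-1\}+\big(\tfrac16-\tfrac1{3m}\big)\delta_0+\big(\tfrac16+\tfrac1{3m}\big)\delta_m.\]
The next two lemmas are proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:energy}
For every $x$, the average of $\omega(x)^2$ over the valleys is at most $45m^{-4}+120\mathcal Z(x)$.
\end{lemma}

\begin{lemma}\label{lem:mix}
There is an absolute $\kappa\in(0,1/2)$ with the following property for large $m$. Suppose sixteen laws $p_e$ on $\{0,\dots,m\}$ satisfy $|p_e/\lambda-1|\le\kappa$ pointwise. Then they have a coupling $\Pi$ of variables $(\alpha_e)$ whose sum $\Sigma$ takes two values at distance $3$, each with probability at least $1/3$. Conditioning on any one $\alpha_e$ changes these probabilities by at most $C/m$.
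\end{lemma}

Each valley has a private decision $x_0$ and an independent hidden $\alpha\sim\lambda$. The comparator takes $y_0=\alpha/m$. The adversary maintains laws $p_e$, initially all equal to $\lambda$. The valley is \emph{alive} until they first violate the hypothesis of Lemma~\ref{lem:mix}, and its cost is zero afterwards. In each episode while it is alive, the adversary draws $(\alpha_e)$ from $\Pi$ conditioned on $\alpha_{e^\star}=\alpha$, and uses the cost
\[
\varepsilon\Big|x_0-\sum_ew_e(x)\frac{\alpha_e}m\Big|+\eta,\qquad\varepsilon=(mL)^{-3}.
\]
Here $\eta$ is fresh noise with density proportional to $e^{-L^2|\eta|}$. The adversary then replaces each $p_e$ by the conditional law of $\alpha_e$ given the incurred value, computed as if $(\alpha_e)\sim\Pi$. All terms vanish at $y$ apart from the noise, which cancels in the regret. So the regret is the agent's noise-free cost.

{\it Step 4: The feedback hides the key.} Consider the \emph{ideal game}, in which the agent's tests are evaluated with $\mathsf P^\circ$. The laws $p_e$ are functions of the agent's history. We claim that, given the key and that history, the hidden values of the live valleys are independent with laws $p_{e^\star}$.

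This is true initially. If it is true before an episode, the tuples $(\alpha_e)$ are conditionally independent with laws $\Pi$, whatever the key is. Bayes' rule then gives the claim after the episode. It follows that the agent's history is independent of the key, and that every $p_e(i)$ is a martingale.

{\it Step 5: Many valleys survive.} The noise-free value of a valley is within $\varepsilon\omega$ of $\varepsilon|x_0-\Sigma/(16m)|$. The two possible values of this expression differ by at most $\varepsilon/m$. The log-density of $\eta$ is $L^2$-Lipschitz. So the likelihood of an observation given the tuple is, up to a factor $e^{\pm L^2\varepsilon\omega}$, a function of $\Sigma$ whose two values have ratio $1+O(L^2\varepsilon/m)$. By the last claim of Lemma~\ref{lem:mix}, one episode changes $p_e(i)/\lambda(i)$ by at most
\[CL^2\varepsilon(\omega+m^{-2})=C(\omega+m^{-2})/(m^3L).\]
This bound is known once the action is chosen. While $\sum_n\omega(x^n)^2\le660Nm^{-4}$, its squares add up to at most $C/L^2$, since $N\le2m^{10}$. Apply the maximal Azuma inequality with predictable bounds, and take a union bound over $(e,i)$. The probability that a valley dies although $\sum_{n\le N}\omega(x^n)^2\le660Nm^{-4}$ is at most $32(m+1)e^{-cL^2}\le1/4$.

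If $\E\sum_n\mathcal Z(x^n)\ge Nm^{-4}$, the expected weighted cost is at least $Nm^{-4}$. Otherwise, Lemma~\ref{lem:energy} gives $\E\sum_n\omega(x^n)^2\le165Nm^{-4}$ for a uniformly random valley. By Markov's inequality, this valley survives all episodes with probability at least $1/2$. Also $\E\sum_n\omega(x^n)\le13Nm^{-2}$. A live valley has conditional expected noise-free cost at least $\varepsilon(1/(16m)-\omega)$. In both cases, the expected weighted noise-free cost is at least
\[\varepsilon N\Big(\frac1{32m}-\frac{13}{m^2}\Big)\ge cN^{3/5}L^{-3}.\]

{\it Step 6: The real game.} Since $g^U$ and $|F_U|$ are $2^{O(L)}$, the number of terms is $M=2^{O(L)}$. Place the at most $(g+1)M$ decisions that occur in terms at the first stages, with zero cost. Then list a term of weight $w$ identically $\lceil wM\rceil$ times, one copy per stage. This gives $T=O(ML^7)$ and $h\le g+1$. Use $\mathsf P$ for the tests, clip the noise to $[-1,1]$, and halve all costs. Assumption~\ref{ass} then holds.

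Couple this game with the ideal game, scaled in the same way. They agree unless some $|\eta|>1$, or some played root vector $q$ has $|\ip{q,\theta}|>\norm q/K$. In the ideal game, $q$ is independent of $\theta$. By Hoeffding's inequality and $K^2\le256L^2$, the games disagree with probability at most $NT(e^{-L^2}+2e^{-g/(2K^2)})\le1/N$. The expected regret is therefore at least
\[cMN^{3/5}L^{-3}-T\ge c'\,TN^{3/5}L^{-10}.\tag*{$\blacksquare$}\]

\subsection{Proof of Theorem~\ref{thm:sim}}
Use the Bayesian reduction of Section~\ref{sec:alg} with $\xi=0$, rounding the query points as well. In one episode, extend the costs as convex $1$-Lipschitz functions, and let $\bar f_t=\E f_t$ and $g_t=\E[f_t\mid y_{[t]}]$. Play a minimizer $\hat x$ of $\sum_t\bar f_t$ over $\X^T$. By optimality, there are $\lambda_t\in\partial\bar f_t(\hat x_{[t]})$ with $\sum_t\ip{\lambda_t,(x-\hat x)_{[t]}}\ge0$ for all $x\in\X^T$.

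Subtract the affine function $\bar f_t(\hat x_{[t]})+\ip{\lambda_t,\cdot-\hat x_{[t]}}$ from $\bar f_t$ and $g_t$. This gives $2$-Lipschitz convex functions $F_t\ge0$ and $G_t$. The regret of the episode is at most $-\sum_t\E G_t(y_{[t]})$.

Rescale Lemma~\ref{lem:be}, apply it to $F_t$, and mix the resulting measures over dyadic $\epsilon\in[1/N,\Lambda^2]$. The mixture $\nu_t$ satisfies $G_t(y_{[t]})^2\lesssim\int(\bar f_t-g_t)^2d\nu_t$ whenever $G_t(y_{[t]})<-2/N$. Query $z_t\sim\nu_t$, and let $O$ consist of all queries and rounded answers. Lemma~\ref{lem:info}(b) gives
\[-\E G_t(y_{[t]})\lesssim1/N+\sqrt{\mathrm I(y_{[t]};O)}.\]
Summing as in the proof of Theorem~\ref{thm:up} gives the result. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}
Split $[T]$ into segments of length $\lfloor W/2\rfloor$, the last possibly shorter. Discard the stages whose memory crosses a boundary. This costs $O(hT/W)$. Each segment lies in the prediction window for at least $W/2$ steps up to its start, and one rollout serves all visible segments.

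Stages congruent modulo $h$ have disjoint memory sets, so $h$ rollouts provide one episode of simulator feedback. Apply Theorem~\ref{thm:sim} on each segment, with $\lfloor pW/(2h)\rfloor$ episodes and costs $(f_t+\text{noise})/2$. Play the average of the resulting trajectories. The noise cancels in the regret, and convexity gives the bound. \hfill$\blacksquare$

\section{Omitted Details for the Proof of Theorem~\ref{thm:up}}\label{app:up}
\subsection{Proof of \eqref{eq:lin}}
{\it Step 1: The potential.} Since $\U_j$ and $O$ are independent given $y$, we have $\mathrm I(y;\U_j)-\mathrm I(y;\U_j\mid O)=\mathrm I(\U_j;O)$. Using the minimizer for $P$ as a candidate for $P'$ gives
\begin{equation}\label{eq:drop}
\Psi(P)-\E\Psi(P')\ge\sum_{j\le J}\frac{2\,\mathrm I(\U_j;O)}{\iota_j}\ge\sum_{j<J}\frac{\mathrm I(\U_{j+1};O)}{\iota_j}.
\end{equation}

{\it Step 2: Splitting into levels.} Write $y-\mu=(m_1-\mu)+\sum_{j<J}(m_{j+1}-m_j)+(y-m_J)$. By Lemma~\ref{lem:design}(c) and Pinsker's inequality, the first term contributes $\tilde O(T/N)$ to $\mathcal L$. By Lemma~\ref{lem:design}(b), the last contributes $\tilde O(T\sigma^2)$.

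Fix $j<J$ and drop it from $\iota_j,M_{j,t},V_{j,t},\tilde V_{j,t}$. Put $\Delta_t=(m_{j+1}-m_j)_{[t]}$ and $v_t=\tilde V_t^{-1}\Delta_t$. Then $\Delta_t=V_tv_t+\sigma^4v_t$. Since $\E\Delta_t\Delta_t^\top\preceq V_t$, we have $\E\norm{\sigma^4v_t}^2\le k\sigma^4$, so this part also contributes $\tilde O(T\sigma^2)$.

Let $g_t$ be $f_t$ followed by a smooth $1$-Lipschitz map into $[-3,3]$ that is the identity on $[-2,2]$. On $\Ev$, the values and gradients of $g_t$ and $f_t$ at $X_{[t]}$ agree. It remains to bound the mean of
\[\mathcal D=-\sum_t\ip{\nabla g_t(X_{[t]}),V_tv_t}.\]

{\it Step 3: An observable statistic.} Define a vector field in the variable $Z_j$ by the blocks
\[u_t=-r^{-1}g_t(X_{[t]})M_t^{-1/2}v_t.\]
The rows of $B_j$ indexed by $S_t$ equal $M_t^{-1/2}$ times the $t$th block row of $\Cov(\psi_j)$. Hence the Jacobian of $u$ is
\[\nabla u=-\mathrm{diag}_t\big(M_t^{-1/2}v_t\,(M_t^{-1/2}\nabla g_t)^\top\big)\Cov(\psi_j).\]
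The diagonal blocks of $\Cov(\psi_j)$ are $M_t^{1/2}V_tM_t^{1/2}$, so $\tr\nabla u=\mathcal D$. Gaussian integration by parts gives $\E\mathcal D=\E Q$, where $Q=\ip{u,Z_j}$.

Let $\alpha_t=\norm{M_t^{-1/2}v_t}$. Lemma~\ref{lem:design}(b) gives $\alpha_t^2\le2\Delta_t^\top\tilde V_t^{-1}\Delta_t/\iota$ and $\norm{M_t^{-1}}\lesssim1/\iota$. Thus $\E\alpha_t^2\le2k/\iota$ and $\alpha_t\lesssim1/(\sigma^2\sqrt\iota)$. Using $\Cov(\psi_j)^2\preceq\Cov(\psi_j)\preceq I$, we obtain
\[
\norm{\nabla u}\lesssim\frac1{\iota\sigma^2},\qquad
\norm{\nabla u}_F^2\le\sum_t\alpha_t^2\,\nabla g_t^\top V_t\nabla g_t\lesssim\sum_t\alpha_t^2,\qquad
\norm u^2\le\frac9{r^2}\sum_t\alpha_t^2.
\]

{\it Step 4: Exponential moments after decoupling.} Put $\eta=\iota r/\sqrt N=\iota\sigma^3$. Then $\norm{2\eta\nabla u}\lesssim\sigma$, so this norm is at most $1/2$. Let $\E'$ denote the average over an independent copy of $(f,Z)$, with $\U_{j+1}$ held fixed. Lemma~\ref{lem:ramer}, applied to $2\eta u$, gives
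\[\big(\E'e^{2\eta(Q-\mathcal D)}\big)^{1/2}\le A_1:=\exp\Big(\Lambda^C\eta^2r^{-2}\sum_t\alpha_t^2\Big).\]
For fixed $(f,Z)$, we have $\mathcal D=\ip{a,\E[\psi_j\mid\U_{j+1}]}$, where $a_t=-M_t^{-1/2}\tilde V_t^{-1}V_t\nabla g_t$ and $\norm a^2\lesssim T/\iota$. By Lemma~\ref{lem:design}(a) and Jensen's inequality, $A_2:=\E'e^{2\eta\mathcal D}$ satisfies $\ln\E A_2\lesssim\eta^2T/\iota$. Cauchy--Schwarz gives $\E'e^{\eta Q}\le A_1A_2^{1/2}$.

Let $\hat Q$ be $Q$ with each $g_t(X_{[t]})$ replaced by $1_\Ev Y_t$. It is a function of $(\U_{j+1},O)$. It vanishes off $\Ev$ and is negligibly different from $Q$ on $\Ev$. Since $A_1\ge1$, up to a negligible error,
\[
\E\ln\E'e^{\eta\hat Q}\le\E\ln A_1+\ln\big((\E A_2)^{1/2}+\Pr(\Ev^c)\big)\lesssim\frac{\eta^2T}{\iota r^2}.
\]
Lemma~\ref{lem:info}(c) now yields
\[\E\mathcal D\lesssim\frac{\sqrt N}r\cdot\frac{\mathrm I(\U_{j+1};O)}{\iota}+\frac T{r\sqrt N}.\]
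Sum over $j$ and use \eqref{eq:drop}. \hfill$\blacksquare$

\subsection{Proof of \eqref{eq:curv}}
Fix $t$. Write $X,y,\mu,f,\Sigma,\zeta,\mathcal B$ for the objects of stage $t$, and $k'$ for their dimension. Let $B_j$ now denote its rows indexed by $S_t$. Put $\Gamma=\Cov(y)+\rho^2I$ and $w=\Sigma^{-1/2}(y-\mu)$, and recall that $\Sigma=r^2\sum_{j<J}B_jB_j^\top+\sigma^2\Gamma$.

{\it Step 1: Charging the smoothing to the comparator.} Define the centered functions of $y$
\[\varphi_1=r^2\Sigma^{-1/2}\sum_{j<J}B_j\,\E[\psi_j\mid y],\qquad\varphi_2=\sigma^2w,\qquad\varphi=\varphi_1+\varphi_2.\]
By the definition of $B_j$, we have $\E\varphi w^\top=I-\sigma^2\rho^2\Sigma^{-1}$.

Each $r\Sigma^{-1/2}B_j$ is a contraction, so $\varphi_1$ is sub-Gaussian with parameter $O(rJ)$. Also $\norm{\varphi_2}\le2D\sqrt h\,\sigma/\rho$. By the choice of $c_1$ and $c_3$, we have $\ip{\zeta,\varphi}\ge-1$ except with negligible probability. As $\mathcal B\ge0$, it follows that $-\E\mathcal B\le\E[\ip{\zeta,\varphi}\mathcal B]$ up to a negligible error.

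Let $H=\E_\zeta[f(X)(\zeta\zeta^\top-I)]$. Gaussian integration by parts gives
\[
\E_\zeta\ip{\nabla f(X),X-\mu}=\tr H,\qquad
\E_\zeta[\ip{\zeta,\varphi}\mathcal B]=-w^\top H\varphi+\E_\zeta\big[f(X)\ip{\zeta,\varphi}(\norm\zeta^2-k'-2)\big].
\]
Therefore, up to a negligible error,
\[\mathcal C_t\le\sigma^2\rho^2\,\E\tr(H\Sigma^{-1})+\E[f(X)\Omega_1]+\E[f(X)\Omega_2],\]
where
\begin{align*}
\Omega_1&=\ip{\zeta,\varphi}(\norm\zeta^2-k'-2)-\tr\big((\zeta\zeta^\top-I)(\varphi_1w^\top-\E\varphi_1w^\top)\big),\\
\Omega_2&=-\sigma^2\tr\big((\zeta\zeta^\top-I)(ww^\top-\E ww^\top)\big).
\end{align*}
Since $\tr(H\Sigma^{-1})=\E_\zeta\ip{\nabla f(X),\Sigma^{-1/2}\zeta}\le\sqrt k/(\sigma\rho)$, the first term is $\tilde O(\sigma^2)$.

{\it Step 2: The term $\Omega_1$.} We have $\E\norm w^2\le k/\sigma^2$, and $\norm{\varphi_1}\lesssim r$ except with negligible probability. Hence $\E\Omega_1^2\lesssim r^2/\sigma^2$. Moreover, $\E[\Omega_1\mid Z]=0$. Cauchy--Schwarz and Lemma~\ref{lem:info}(b) give
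\[\E[1_\Ev Y_t\Omega_1]\lesssim(r/\sigma)\sqrt{\mathrm I(y;O)}.\]

{\it Step 3: The term $\Omega_2$.} Let $v=\Gamma^{-1/2}(y-\mu)$ and $A=\sigma\Sigma^{-1/2}\Gamma^{1/2}$. Then $\norm A\le1$ and $\sigma w=Av$. Put
\[\Xi=-1_\Ev Y_t\,A^\top(\zeta\zeta^\top-I)A,\qquad\Theta=\E[vv^\top\mid O]-\E vv^\top.\]
We have $\norm\Xi_F\lesssim1$, $\E\Theta=0$ and $\E[1_\Ev Y_t\Omega_2]=\E\tr(\Xi\Theta)$.

A covariance is dominated by the second moment about any point, so $\Phi_t(P')-\Phi_t(P)\le\ln\det(I+\Theta)$. Take $\eta=N^{-1/2}$, for which $\norm{\eta\Xi}\le1/2$. For positive definite $F,G$ we have $\ln\det(FG)\le\tr(FG)-k'$. Consequently,
\begin{align*}
\ln\det(I+\Theta)&\le\tr\big((I-\eta\Xi)(I+\Theta)\big)-k'-\ln\det(I-\eta\Xi)\\
&\le\tr\Theta-\eta\tr(\Xi\Theta)+\eta^2\norm\Xi_F^2.
\end{align*}
Taking expectations gives $\E\tr(\Xi\Theta)\le\sqrt N(\Phi_t(P)-\E\Phi_t(P'))+\tilde O(N^{-1/2})$. Since $N^{-1/2}\le\sigma^2$, this proves \eqref{eq:curv}. \hfill$\blacksquare$

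\section{Omitted Details for the Proof of Theorem~\ref{thm:low}}\label{app:low}
\subsection{Proof of Lemma~\ref{lem:energy}}
Let $E_u$ be the average of $x_\nu(v)^2$ over nodes of depth $u$ and $v\in F_u$. Fix $u<U$ and draw $\nu,z,\gamma,s,v$ uniformly. Put $Q_\ell=2^\ell q$, $A_\ell=2^\ell a$ and $H(Q)=\min\{\norm Q^2,1\}$.

We have $Q_{\ell+1}=Q_\ell\pm Q_\ell'$ with an independent uniform sign. Here $Q_\ell'$ is $Q_\ell$ with $v$ replaced by $v+\gamma e_{\ell+1}$, so it has the same law. The expression $H(Q)+H(Q')-\avg_\pm H(Q\pm Q')$ is at most $2$. By the parallelogram law, it vanishes if $\norm Q,\norm{Q'}\le1/2$. Hence
\[2^{-\ell}\E H(Q_\ell)-2^{-\ell-1}\E H(Q_{\ell+1})\le2^{1-\ell}\Pr(\norm{Q_\ell}>1/2).\]

If $\norm{Q_\ell}>1/2$, then $2^\ell\mathsf P^\circ>1/4$ or $A_\ell>K/4$. Parseval's identity gives $\E(A_\ell-1)^2=(2^\ell-1)E_u$. As $K\ge8$, the inequalities of Markov and Chebyshev give
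\[\Pr(\norm{Q_\ell}>1/2)\le2^\ell\big(4\,\E\mathsf P^\circ+64E_u/K^2\big).\]
Sum over $\ell<L$, and use $Q_0=\chi(v)$ and $\norm{\chi(v)}\le1$. This yields $\E\norm{\chi(v)}^2\le2^{-L}+8\mathcal Z_u+2^{-b}E_u$.

The decisions of depth $u+1$ with $z=0$ form a fraction $2^{-b}$ and are inherited from depth $u$. Therefore $E_{u+1}\le2^{1-b}E_u+2^{-L}+8\mathcal Z_u$. Since $E_0\le1$, we get $E_U\le3\cdot2^{-L}+8\mathcal Z$.

Finally, Cauchy--Schwarz and Parseval's identity give $\omega^2\le\sum_{0\ne w\in\F_2^4}x_\nu(\gamma[w])^2$. The average of the right side is $15E_U$, and $2^{-L}\le m^{-4}$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:mix}}
The law $\lambda$ has mean $m/2$ and mass at least $1/6$ at each of $0$ and $m$. Let $\lambda_a=\lambda+(a/m-1/2)(\delta_m-\delta_0)$. It has mean $a$ and is affine in $a$.

{\it Step 1: Fifteen variables with a given sum.} Take an integer $z\in[0,m]$, and let $V$ be uniform on $\{0,\dots,m-1\}$. The three numbers $V$, $\ (z-1-V)\bmod m\ $ and $\ m1_{\{V<z\}}$ always sum to $m+z-1$. A uniformly chosen one of them has law $\lambda_{(m+z-1)/3}$. Given an integer $s$ with $|s-15m/2|\le m$, take five such triples with total $s$ and permute the entries randomly. This gives fifteen variables with sum $s$ and marginals $\lambda_{s/15}$.

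{\it Step 2: A constant sum.} Suppose that $|p_e/\lambda-1|\le2\kappa$ and that the means $\mu_e$ of the $p_e$ add up to an integer $\Sigma$. Put
\[\mu_e'=\frac\Sigma{16}+15\Big(\mu_e-\frac\Sigma{16}\Big),\qquad q_e=16p_e-\sum_{j\ne e}\lambda_{(\Sigma-\mu_j')/15}.\]
Then $\sum_e\mu_e'=\Sigma$. Each $q_e$ has mass one and mean $16\mu_e-(14\Sigma+\mu_e')/15=\mu_e'$. Also $q_e/\lambda=1+O(\kappa)$ and $\Sigma=8m+O(\kappa m)$. For small $\kappa$, each $q_e$ is therefore a probability law.

Choose $j$ uniformly, draw $\alpha_j\sim q_j$, and draw the other fifteen variables by Step 1 with sum $\Sigma-\alpha_j$. Since $\lambda_a$ is affine in $a$, the law of $\alpha_e$ is $\frac1{16}\big(q_e+\sum_{j\ne e}\lambda_{(\Sigma-\mu_j')/15}\big)=p_e$.

{\it Step 3: A two-valued sum.} In general, let $\bar\Sigma=\sum_e\mu_e$. Draw $\Sigma\in\{\lfloor\bar\Sigma\rfloor-1,\lfloor\bar\Sigma\rfloor+2\}$ with mean $\bar\Sigma$. Both values have probability at least $1/3$. Given $\Sigma$, apply Step 2 to the laws
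\[p_e^\Sigma=p_e+\frac{\Sigma-\bar\Sigma}{16m}(\delta_m-\delta_0).\]
These average to $p_e$, and $p_e^\Sigma/p_e=1+O(1/m)$. Bayes' rule gives the last claim. \hfill$\blacksquare$

\section{Technical Lemmas}
\begin{lemma}\label{lem:info}
(a) \cite{pv} If $y$ has finite support and $G$ is an independent standard Gaussian, then $\nabla_H\mathrm I(y;Hy+G)=H\,\E\Cov(y\mid Hy+G)$.

(b) (Pinsker) If $Z$ is independent of $y$ and $|Y|\le1$, then $\E(\E[Y\mid Z,y]-\E[Y\mid Z])^2\le2\,\mathrm I(y;(Z,Y))$.

(c) (Donsker--Varadhan) For bounded $Q$ and an independent copy $O'$ of $O$, we have $\E Q(U,O)\le\mathrm I(U;O)+\E_U\ln\E_{O'}e^{Q(U,O')}$.
\end{lemma}

\begin{lemma}[cf.\ \cite{ramer}]\label{lem:ramer}
If $Z$ is standard Gaussian and $u$ is a smooth vector field with $\norm{\nabla u}\le1/2$, then
\[\E\exp\big(\ip{u(Z),Z}-\tr\nabla u(Z)-\tfrac12\norm{u(Z)}^2-\norm{\nabla u(Z)}_F^2\big)\le1.\]
\end{lemma}
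\begin{proof}
The map $z\mapsto z-u(z)$ is a diffeomorphism, so $\E[e^{\ip{u,Z}-\norm u^2/2}\det(I-\nabla u)]=1$. For $\norm A\le1/2$, we have $\ln\det(I-A)=-\sum_{i\ge1}\tr(A^i)/i\ge-\tr A-\norm A_F^2$.
\end{proof}

\begin{lemma}[{\cite[Theorem 1]{be}}]\label{lem:be}
Let $\mathcal K\subset\R^k$ be a convex body of diameter at most $1$, let $F:\mathcal K\to[0,\infty)$ be convex and $1$-Lipschitz, and let $\epsilon>0$. There is a probability measure $\nu$ on $\mathcal K$ such that every convex $1$-Lipschitz $G$ with $\min_{\mathcal K}G<-\epsilon$ satisfies
\[\nu\Big\{|F-G|>\frac{c\max(\epsilon,F)}{k^{7.5}\ln(1+k/\epsilon)}\Big\}>\frac c{k^3\ln(1+k/\epsilon)}.\]
\end{lemma}

\end{document}
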